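# Optimizing in Equilibrium: Local Experiments That Set the Same Day's Pay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local experimentation lets a platform learn, over many days, the best fixed payment to suppliers who interfere with one another. When each day has a state that suppliers see and the platform does not, that payment can still lose a constant amount per supplier. We show that almost all of this loss can be removed by announcing that the outcome of the day's experiment will determine the day's pay. Our model has $n$ suppliers, a fixed number of interacting submarkets, a known smooth revenue function, and an unknown smooth and locally invertible supply curve. Profit must have a well-separated interior maximum, but need not be concave. Suppliers decide simultaneously and send no messages. If they are risk neutral and anticipate their pay correctly, then in every state and every equilibrium of a single period, total expected profit falls short of that state's mean-field optimum by at most a constant independent of $n$. With one submarket, bounded costs and unknown smooth risk preferences, the shortfall is $O(\log n)$. With bounded payments, neither order can be improved in general. For risk-neutral suppliers, we also bound the loss under mistaken forecasts and adaptive learning.

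*Keywords*: experimental design, interference, mean-field model, surge pricing, unbiased estimation.

## 1 Introduction

Randomized experiments are usually run to inform a later decision. The analyst perturbs a system, estimates its response, and acts on the estimate in a subsequent period. Wager and Xu (2021) showed how to do this in a marketplace where all suppliers interfere with one another. Their platform adds small independent shocks to the payments of $n$ suppliers, converts the measured response into a profit gradient, and takes one gradient step per day. For strongly concave profit and large $n$, its regret per supplier over $H$ days is $O(\log H)$ relative to the best fixed payment.

In their model, however, each day has a state that is known to the suppliers and hidden from the platform. Yesterday's experiment may therefore describe a market that no longer exists.

**Example 1 (Two Kinds of Day).** Each active driver brings a platform revenue 8. On some days, drivers' costs are uniform on $[2,8]$ and the most profitable wage is 5. On other days, they are uniform on $[0,10]$ and the most profitable wage is 4. At wage 5, half of the drivers work on either kind of day. Turnout does not reveal which day it is, although a local experiment that measures the slope of supply would do so, once the day is over.

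Now suppose the platform announces that today's wage will be
$$8-\text{turnout}/\text{slope},$$
with both quantities taken from today's experiment, and ignore sampling error. If drivers expect wage $x$, this rule pays $10-x$ on the first kind of day and $8-x$ on the second. The only correct expectations are 5 and 4. The platform pays the optimal wage on both days, without knowing in advance which one it faces.

### 1.1 The Price of Ignorance

We ask how much profit a platform must give up because it does not know the day's supply curve. We keep the protocol of Wager and Xu: the platform makes private randomized offers, and suppliers simultaneously decide whether to work. As in their discussion of surge pricing, pay may depend on what happens in the market. The new element is that pay also depends on the outcome of the randomization.

The table gives worst-case orders for the loss in one period, **summed over all $n$ suppliers**. The upper bounds require known smooth revenue, smooth and locally invertible supply, a well-separated optimum, and equilibrium behavior. The lower bounds hold already in a class with one submarket and linear revenue.

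| Procedure | Total loss |
|---|---|
| Pay fixed before anyone decides, possibly at random | $\Omega(n)$ |
| A common surge rule based on demand and turnout (worst equilibrium) | $\Omega(n)$ |
| Guaranteed wages offered adaptively, one supplier at a time | $\Omega(\sqrt n)$ |
| Guaranteed wages computed from all other suppliers' exact costs | $\Omega(n^{1/5})$ |
| Best bounded contract, risk-neutral suppliers | $\Theta(1)$ |
| Best bounded contract, risk-averse suppliers (one submarket, bounded costs) | $\Theta(\log n)$ |

The last two rows are our main results. With risk-neutral suppliers, ignorance of the entire supply curve costs the profit from a bounded number of suppliers, however large the market is.

### 1.2 Related Work

Local experimentation has been extended to treatment effects in price equilibria by Munro, Kuang and Wager (2025), and to settings with both network and market interference by Park and Yang (2026). Viviano and Rudder (2020) estimate policy gradients using several clusters. In these papers, the estimate does not affect the terms offered in the experiment that produced it.

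For sequential posted prices, regret of order $\sqrt n$ is unavoidable (Kleinberg and Leighton, 2003; Broder and Rusmevichientong, 2012; Keskin and Zeevi, 2014). The third row of the table is a version of their bound. Segal (2003), Baliga and Vohra (2003) and Goldberg et al. (2006) price each participant using the bids of others, and we borrow their use of sample splitting. Segal obtains bounded total loss in parametric families, with slower rates in nonparametric ones. We obtain bounded total loss in a nonparametric class and without bids, at the price of relying on equilibrium expectations.

The idea that retroactive policy can exploit what agents know appears in Weiss (1980), Angeletos and Pavan (2009) and Pizer and Prest (2020). Implementation theory extracts commonly known information through messages (Abreu and Matsushima, 1992; Maskin, 1999; Caillaud and Robert, 2005). To our knowledge, neither literature studies pay that depends on a simultaneous local experiment, or determines the least loss attainable from participation decisions alone.

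Our construction uses several existing tools. Correcting an approximate model by a measured gradient is known as modifier adaptation (Marchetti, Chachuat and Bonvin, 2009). Our debiasing step combines product estimators of exponentials (Beskos et al., 2006) with random truncation (Rhee and Glynn, 2015). It is related to Bernoulli factories (Nacu and Peres, 2005), which Dughmi et al. (2017) apply to mechanism design. The contract for risk-averse suppliers uses equilibrium behavior to perform arithmetic, as in Daskalakis, Goldberg and Papadimitriou (2009), together with the angle-doubling method of Kitaev (1995).

## 2 Designing Experiments That Suppliers Anticipate

We begin with a heuristic calculation. Perturbing the pay of $M$ suppliers by $\pm\zeta$ costs about $K=M\zeta^2$ in total, and estimates the slope of supply with variance about $1/K$. If the estimate sets a wage before the remaining suppliers decide, its noise distorts all of their decisions. The loss is about $K+n/K$, which is at least of order $\sqrt n$.

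If the wage is computed afterwards, risk-neutral suppliers respond to its expectation. The loss becomes
$$K+n\cdot(\text{bias})^2 .$$
Variance no longer appears. Moreover, a perturbation of the as yet unknown wage is automatically centered at the wage suppliers expect. The experiment takes place at the optimum, even though the platform does not know where that is.

Three difficulties remain. First, a rule based on a first-order condition can support every stationary point of the profit function. We exclude the unwanted ones by giving guaranteed wages to a few suppliers.

Second, the wage formula is nonlinear. Plugging in estimates gives bias of order $1/K$ and hence loss of order $n^{1/3}$. We remove this bias by randomizing the size of the experiment.

Third, participants must not influence their own pay. We run two experiments and pay each half of the market according to the other half's result.

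## 3 Model: Stochastic Market with Contingent Pay

There are $n$ suppliers and $J$ submarkets, and we consider one period. Supplier $i$ chooses $Z_i\in\{0,e_1,\dots,e_J\}\subset\mathbb R^J$, where $0$ means staying out. Total supply is $T=\sum_i Z_i$. Wages lie in a closed box $\mathcal X\subset(0,\infty)^J$, and $\mathcal X_s$ denotes the points of $\mathcal X$ at distance at least $s$ from its boundary.

**Demand and Revenue.** The platform earns $n\,r(D/n,T/n)$, where $D\in\mathbb R^J$ is demand. The function $r$ is known and infinitely differentiable, with bounded derivatives of each positive order. It captures congestion and substitution across submarkets.

**The State.** A state specifies the law of $D$ and a supply curve $f$. A supplier who expects earnings $t\in\mathbb R^J$ chooses $Z_i$ with mean $f(t)$, using independent private randomness. Demand is independent of all other randomness. Expectations are conditional on the state, and we write $d=\mathbb E[D/n]$.

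**Contracts.** The platform draws a random seed, independently of the state, and uses it to send each supplier a private offer $O_i$. Suppliers choose simultaneously. The platform then observes $D$ and all choices, and pays supplier $i$ the amount $Z_i\cdot P_i$. The vector $P_i$ is a function, announced in advance, of the seed, $D$ and the other suppliers' choices.

An *equilibrium* is a collection of anticipated earnings $t_i(O_i)$ satisfying
$$t_i(O_i)=\mathbb E[P_i\mid O_i]$$
when all suppliers choose accordingly. This is Bayes–Nash equilibrium of the finite market for risk-neutral suppliers who know the state. We do not impose symmetry.

**Objective.** Mean-field profit per supplier at a common wage $x$ is
$$u(x)=r(d,f(x))-x\cdot f(x).$$
The platform knows constants $L\ge1$ and $\sigma,\eta>0$ for which the following hold.

**Assumption 1.** We have $|d|\le L$ and $\mathbb E|D/n-d|^2\le L/n$. On $\mathcal X$, the first two derivatives of $f$ are bounded by $L$, the second derivative is $L$-Lipschitz, and the Jacobian satisfies $\|(\nabla f)^{-1}\|\le L$.

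**Assumption 2.** There is $x^*\in\mathcal X_\eta$ such that $u(x)\le u(x^*)-\sigma|x-x^*|^2$ for all $x\in\mathcal X$.

Assumption 2 allows other local maxima. We measure performance in each state by
$$\mathrm{Loss}=n\,u(x^*)-\mathbb E\Big[n\,r(D/n,T/n)-\sum_i Z_i\cdot P_i\Big].$$
Unless stated otherwise, constants depend only on $J,\mathcal X,r,L,\sigma,\eta$.

**Remark 1 (Per-task payments).** In Wager and Xu, $J=1$ and an active supplier serves $\Omega(D,T)$ tasks on average. When $\Omega>0$, paying $P_i/\Omega(D,T)$ per task gives expected earnings $P_i$, so working with earnings is a change of variables. To resolve losses of constant order, we drop the lower-order error in their revenue function and specify a rate for the concentration of demand.

**Remark 2 (The benchmark).** Suppose $J=1$, $f$ is the distribution function of private costs, and $r$ is concave in supply. Let $\lambda=\partial_2 r(d,f(x^*))$, and suppose $x^*$ maximizes $(\lambda-x)f(x)$ over $\mathbb R$. Then a platform that knows the state earns at most $nu(x^*)+O(1)$ from any Bayesian incentive-compatible, individually rational mechanism that selects suppliers before demand is realized.

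Indeed, concavity bounds expected revenue by $nr(d,f(x^*))+\lambda(\mathbb ET-nf(x^*))+O(1)$. For each supplier, $\lambda\mathbb EZ_i$ minus expected pay is at most $(\lambda-x^*)f(x^*)$, because a posted price is optimal for a single agent (Myerson, 1981).

## 4 Optimizing via Local Experimentation

### 4.1 A Wage Formula

For a finite grid $\mathcal G\subset\mathcal X$, define
$$\theta_f(x)=\big(f(x),\ \nabla f(x),\ \nabla f(x)\,x,\ (f(y))_{y\in\mathcal G}\big).$$
When suppliers expect wage $x$, its components describe turnout, the response to an additive bonus, the response to a proportional bonus, and turnout at guaranteed wages. The platform can measure all four without knowing $x$.

**Lemma 1.** There are a finite grid $\mathcal G$ and an infinitely differentiable function $g(d,\theta)$, constant outside a compact set and with values in $\mathcal X_{\eta/2}$, such that
$$|g(d,\theta_f(x))-x^*|\le\tfrac12|x-x^*| \tag{1}$$
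for every $x\in\mathcal X$ and every state satisfying Assumptions 1 and 2.

The function $g$ fits a rough profit curve on the grid, tilts it to match the measured gradient, and maximizes the result.

### 4.2 Removing the Bias

We next construct an almost unbiased estimate of a smooth function of unknown means. The estimate must stay close to the range of that function, and all data must be collected at once.

Let $h:\mathbb R^p\to\mathbb R^q$ be infinitely differentiable and equal to $h_\infty$ outside a compact set. Write
$$h(\theta)=h_\infty+\int\hat h(\omega)e^{\mathrm i\omega\cdot\theta}\,d\omega.$$
Given $k\le\bar K\le N$, draw an *intensity*
$$K=\min\{kU^{-1/2},\bar K\},\qquad U\sim\mathrm{Unif}(0,1). \tag{2}$$
Then $K\ge k$ and $\mathbb EK\le2k$. Conditionally on $K$, let $(\xi_j,s_j)$, $j=1,\dots,N$, be independent pairs satisfying
$$|\xi_j|\le s_j\le\frac bK,\qquad \mathbb E[s_j^2\mid K]\le\frac b{NK},\qquad \mathbb E[\xi_j\mid K]=m_j,\qquad |m_j|\le\frac bN. \tag{3}$$
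Here $b\ge1$ is a constant and the $m_j$ do not depend on $K$. The quantity $v=\sum_j\mathbb E[s_j^2\mid K]$ will be known from the design. Define
$$Y=h_\infty+\int_{|\omega|^2\le K}\hat h(\omega)\max\Big\{1,\frac{|\omega|^4}{k^2}\Big\}\,e^{v|\omega|^2}\prod_{j=1}^N\big(1+\mathrm i\omega\cdot\xi_j-s_j^2|\omega|^2\big)\,d\omega. \tag{4}$$
This vector is real, since replacing $\omega$ by $-\omega$ conjugates the integrand.

**Lemma 2.** Let $k\ge16b^2$ and $\theta=\sum_jm_j$. There is a constant $C$, depending only on $b,p,q$ and a bound for $\int|\hat h(\omega)|(1+|\omega|)^6d\omega$, such that:

1. $Y$ is always within $C/k$ of the convex hull of the range of $h$. This part does not use the conditions on $m_j$.
2. $|\mathbb EY-h(\theta)|\le C(N^{-1}+\bar K^{-2})$.
3. $\mathbb E|Y-h(\theta)|^2\le C/k$.

These conclusions remain true if one pair $(\xi_i,s_i)$ is replaced by zero, with $v$ and $\theta$ unchanged.

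### 4.3 The Contract and Its Cost

Fix $k$, and set $\zeta=(k/n)^{1/4}$ and $\bar K=n\zeta^2/2$.

**Assignment.** Draw independent intensities $K_1,K_2$ from (2). Independently for each supplier, choose a group $\nu\in\{1,2\}$ uniformly and then choose a role:

- With probability $K_\nu/(n\zeta^2)$, the supplier is a *tester* and receives independent uniform signs $\varepsilon_i\in\{\pm1\}^J$ and $\varepsilon_i'\in\{\pm1\}$.
- For each $y\in\mathcal G$, with probability $K_\nu/n$, the supplier is a *probe at $y$*.
- Otherwise, the supplier is *ordinary*.

The offer reveals only the supplier's own role and signs.

**Payment.** Given a base wage $Y_i$, pay is
$$P_i=\begin{cases}Y_i&\text{for an ordinary supplier},\\(1+\zeta\varepsilon_i')Y_i+\zeta\varepsilon_i&\text{for a tester},\\ y&\text{for a probe at }y.\end{cases} \tag{5}$$

**The Base Wage.** For group $\nu$, put $K=K_\nu$ and define
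$$\xi_j=\frac2K\begin{cases}(\zeta^2Z_j,\ \zeta Z_j\varepsilon_j^\top,\ \zeta Z_j\varepsilon_j',\ 0)&\text{for its testers},\\(0,\ 0,\ 0,\ Z_j\text{ in position }y)&\text{for its probes at }y.\end{cases} \tag{6}$$
Set $s_j=2\sqrt{J+2}\,\zeta/K$ for its testers and $s_j=2/K$ for its probes. For everyone else, set $(\xi_j,s_j)=0$. Compute $Y^{(\nu)}$ from (4), with $N=n$ and $h=g(D/n,\cdot)$. Members of group $\nu$ have base wage $Y_i=Y^{(3-\nu)}$.

**Theorem 1.** There are constants $k_0,n_0,C$ such that the following holds for $n\ge n_0$ and $k_0\le k\le\sqrt n$. All pay vectors under this contract lie in $\mathcal X$. In every state satisfying Assumptions 1 and 2, an equilibrium exists, and every equilibrium satisfies
$$\mathrm{Loss}\le Ck,\qquad |\mathbb EY_i-x^*|\le C\sqrt{k/n},\qquad \mathbb E|Y_i-x^*|^2\le C/k.$$
In particular, with $k=k_0$, total loss is bounded independently of $n$.

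With $k=k_0$, the experiment involves $O(\sqrt n)$ testers and $O(1)$ probes in expectation. Each tester's pay is perturbed by $O(n^{-1/4})$.

### 4.4 Comparison with Rates for Other Designs

**Theorem 2.** Let $J=1$, $r(d,\mu)=8\mu$, $\mathcal X=[3,6]$, $L=10$, $\sigma=1/10$ and $\eta=1/2$. There is $c>0$ such that, for large $n$, every procedure below has the stated loss in some state satisfying Assumptions 1 and 2.

1. A contract with payments in $[-M,M]$, where $M\ge1$, has loss at least $c/M^2$, however equilibria are selected.
2. A contract whose payments depend only on the seed has loss at least $cn$.
3. A contract that pays every active supplier $P(D,T)\in\mathcal X$ has an equilibrium with loss at least $cn$.
4. A procedure that approaches suppliers one at a time, with guaranteed wages in $\mathcal X$ based on earlier decisions, has loss at least $c\sqrt n$.
5. If $f$ is the distribution of private costs, a procedure that offers each supplier a guaranteed wage in $\mathcal X$, based on all other suppliers' exact costs, has loss at least $cn^{1/5}$.

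Part 1 shows that Theorem 1 has the optimal order. By Parts 2 and 3, neither randomization nor surge pricing suffices alone. Part 2 covers each day of the Wager–Xu algorithm in this class, where every active supplier is fully employed.

## 5 Generalizations and Limitations

### 5.1 Suppliers Out of Equilibrium

Suppose supplier $i$ evaluates (5) using an arbitrary forecast $x_i\in\mathcal X_{\eta/4}$ of the base wage. Forecasts may differ across suppliers, but are fixed before the day's offers and private shocks are drawn. Let $y_i=\mathbb EY_i$ under the resulting behavior, and define
$$\mathcal E^2=\frac1n\sum_i|y_i-x_i|^2,\qquad \mathcal S=\frac1n\sum_i f(x_i)\cdot(y_i-x_i).$$
The first quantity is the mean squared error in forecasting expected pay. The second is the average amount paid beyond what suppliers anticipated.

**Theorem 3.** Under the conditions of Theorem 1, every such forecast profile satisfies
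$$\frac1n\sum_i|x_i-x^*|^2\le C\Big(\mathcal E^2+\frac kn\Big),\qquad \Big|\frac{\mathrm{Loss}}n-\mathcal S\Big|\le C\Big(\mathcal E^2+\frac kn\Big).$$

Apart from the transfer $\mathcal S$, forecast errors have only a second-order effect. The contract therefore also works with suppliers who know nothing about $f$, $r$ or the wage formula, provided they recognize similar days and remember past pay.

**Corollary 1.** Use the contract of Theorem 1 for $H$ days, with fresh randomness each day, along any fixed sequence of states from a finite set $\mathcal A$ satisfying Assumptions 1 and 2. Suppose suppliers share a forecast $x_a\in\mathcal X_{\eta/4}$ for each state. After a day in state $a$, they replace it by $x_a+\gamma(Y^{(1)}-x_a)$, where $0<\gamma\le1$. Then
$$\frac1n\sum_{t=1}^H\mathbb E\,\mathrm{Loss}_t\le C\Big(\frac{|\mathcal A|}\gamma+\frac{H\gamma}k+\frac{Hk}n\Big).$$

For $\gamma=1$ and $k=\sqrt n$, the bound is $C(|\mathcal A|+H/\sqrt n)$. When $n\to\infty$ first, as in Wager and Xu, regret per supplier is bounded in $H$. The benchmark here is the best wage for each day.

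### 5.2 Risk Aversion

Theorem 1 exposes suppliers to wage risk. We now allow them to dislike it.

**Assumption 3.** We have $J=1$, and payments may range over a known interval $[0,\bar p]\supset\mathcal X$. The function $f$ is continuous and nondecreasing, vanishes on $[0,\eta]$, and equals one on $[\bar p-\eta,\bar p]$. The state includes a three times continuously differentiable utility $\beta$, with $1/L\le\beta'\le L$ and $|\beta''|,|\beta'''|\le L$. In equilibrium, supplier $i$ enters with probability $f(t_i)$, where
$$t_i=\beta^{-1}\big(\mathbb E[\beta(P_i)\mid O_i]\big).$$

**Theorem 4.** For large $n$, there is a contract with the following properties in every state satisfying Assumptions 1–3. An equilibrium exists. All but $O(\sqrt n\log n)$ suppliers, in expectation, are offered a common wage $Y$. In every equilibrium,
$$\mathrm{Loss}\le C\log n,\qquad |Y-x^*|\le C/\sqrt n\quad\text{almost surely},$$
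where $C$ may also depend on $\bar p$.

Conversely, take the class in Theorem 2, with $\bar p=9$ and $\beta(p)=p-p^2/20$. For large $n$, every contract and every selection of equilibria have loss at least $c\log n$ in some state satisfying Assumptions 1–3.

This contract links $O(\log n)$ small experiments. Each doubles an angle encoded in the expected result of the previous one. The entry decisions of $O(\log n)$ designated suppliers then reveal the optimal wage with high precision.

### 5.3 Limitations

The platform must commit to its formula, keep offers private, and know its revenue function. Suppliers must affect one another only through earnings, and we do not consider collusion. The constants are not optimized, and the grid may grow exponentially with $J$.

Equilibrium is also a substantive assumption. Theorem 3 relaxes it for the first contract, but we prove no analogue for the more intricate contract of Theorem 4. Finally, if advance messages are allowed and some supplier knows the whole profit function, the platform could pay that supplier for a recommendation. Our results concern markets without that channel.

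## 6 Discussion

When a decision follows an experiment, sampling noise becomes decision error. When participants anticipate the experiment's result and are paid according to it, their decisions depend on its distribution instead. In the markets studied here, this changes the cost of an unknown supply curve from polynomial in $n$ to bounded or logarithmic.

It would be useful to know how the least loss grows with the number of submarkets. Another question is whether comparable guarantees hold when suppliers can coordinate their responses to the experiment.

## References

- Abreu, D. and Matsushima, H. (1992). Virtual implementation in iteratively undominated strategies: complete information. *Econometrica*.
- Angeletos, G.-M. and Pavan, A. (2009). Policy with dispersed information. *Journal of the European Economic Association*.
- Baliga, S. and Vohra, R. (2003). Market research and market design. *Advances in Theoretical Economics*.
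- Beskos, A., Papaspiliopoulos, O., Roberts, G. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*.
- Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. *Operations Research*.
- Caillaud, B. and Robert, J. (2005). Implementation of the revenue-maximizing auction by an ignorant seller. *Review of Economic Design*.
- Daskalakis, C., Goldberg, P. and Papadimitriou, C. (2009). The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*.
- Dughmi, S., Hartline, J., Kleinberg, R. and Niazadeh, R. (2017). Bernoulli factories and black-box reductions in mechanism design. *STOC*.
- Goldberg, A., Hartline, J., Karlin, A., Saks, M. and Wright, A. (2006). Competitive auctions. *Games and Economic Behavior*.
- Keskin, N. B. and Zeevi, A. (2014). Dynamic pricing with an unknown demand model. *Operations Research*.
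- Kitaev, A. (1995). Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.
- Kleinberg, R. and Leighton, T. (2003). The value of knowing a demand curve. *FOCS*.
- Marchetti, A., Chachuat, B. and Bonvin, D. (2009). Modifier-adaptation methodology for real-time optimization. *Industrial & Engineering Chemistry Research*.
- Maskin, E. (1999). Nash equilibrium and welfare optimality. *Review of Economic Studies*.
- Munro, E., Kuang, X. and Wager, S. (2025). Treatment effects in market equilibrium. *American Economic Review*. arXiv:2109.11647.
- Myerson, R. (1981). Optimal auction design. *Mathematics of Operations Research*.
- Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability*.
- Park, Y. and Yang, X. (2026). Decomposition of spillover effects under misspecification. arXiv:2602.12023.
- Pizer, W. and Prest, B. (2020). Prices versus quantities with policy updating. *Journal of the Association of Environmental and Resource Economists*.
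- Rhee, C.-H. and Glynn, P. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*.
- Segal, I. (2003). Optimal pricing mechanisms with unknown demand. *American Economic Review*.
- Viviano, D. and Rudder, J. (2020). Policy design in experiments with unknown interference. arXiv:2011.08174.
- Wager, S. and Xu, K. (2021). Experimenting in equilibrium. *Management Science*. arXiv:1903.02124.
- Weiss, L. (1980). The role for active monetary policy in a rational expectations model. *Journal of Political Economy*.

## Appendix A: Proofs of Main Results

### A.1 Proof of Theorem 3

**The contract is well defined.** Since $\zeta\le n^{-1/8}$, the tester and probe probabilities sum to at most $1/2+|\mathcal G|\zeta^2/2\le1$ for large $n$. The first two conditions in (3) follow from (6). The Fourier moments of $g(d,\cdot)$ are bounded uniformly in $d$. Lemma 2 therefore gives $Y_i\in\mathcal X_{\eta/4}$ for sufficiently large $k_0$. All pay vectors then lie in $\mathcal X$ for large $n$.

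**Offers reveal nothing about the base wage.** Fix any strategies. Given the intensities, suppliers' assignments and choices are independent. The law of a supplier's contribution to $Y^{(\nu)}$ depends on the intensities only through $K_\nu$.

Condition on supplier $i$'s group and offer. The other group's intensity retains law (2), and $i$ contributes zero to that group's data. Thus $Y_i$ has the law of (4) with pair $i$ replaced by zero. This law is the same for either group, because groups are undisclosed. Hence $Y_i$ is independent of $(O_i,Z_i)$.

**The mean of the experiment.** Tester $j$ anticipates $x_j+\zeta w$, where $w=\varepsilon_j'x_j+\varepsilon_j$. Expand $f(x_j+\zeta w)$ to second order, with remainder $O(\zeta^3)$. Terms of odd degree in the signs have mean zero, while $\mathbb E[w\varepsilon_j^\top]=I$ and $\mathbb E[w\varepsilon_j']=x_j$. Consequently,
$$m_j=\frac1n\big(\theta_f(x_j)+O(\zeta^2)\big),$$
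and $m_j$ does not depend on $K$. This verifies the remaining conditions in (3).

Put $\bar\theta=\sum_jm_j$ and $y=\mathbb E\,g(D/n,\bar\theta)$. Apply Lemma 2 conditionally on $D$. Since $\bar K^2=kn/4$, we get
$$|y_i-y|+|\mathbb EY^{(1)}-y|\le C/n,\qquad \mathbb E|Y_i-y|^2+\mathbb E|Y^{(1)}-y|^2\le C/k. \tag{7}$$
The functions $g$ and $\theta_f$ are Lipschitz, and $n^{-1/2}\le\zeta^2$. Thus (1) implies, for every $x\in\mathcal X$,
$$|y-x^*|\le\frac12|x-x^*|+\frac Cn\sum_j|x_j-x|+C\zeta^2. \tag{8}$$
Taking $x=y$ and using (7) yields
$$|y-x^*|\le C(\mathcal E+\zeta^2). \tag{9}$$
Since $\zeta^4=k/n$, the first claim follows.

**Profit.** After averaging over signs, a tester's expected choice and expected payment differ from $f(x_i)$ and $f(x_i)\cdot y_i$ by $O(\zeta^2)$. For a probe, the differences are $O(1)$. These roles have probabilities $O(k/(n\zeta^2))$ and $O(k/n)$, respectively. Therefore
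$$\mathbb EZ_i=f(x_i)+O(k/n),\qquad \mathbb E[Z_i\cdot P_i]=f(x_i)\cdot y_i+O(k/n).$$
Conditioning on the intensities also gives
$$\mathbb E|T/n-\mathbb ET/n|^2\le C/n+C\,\mathbb E(K_1+K_2)^2/n^2\le Ck/n.$$
A second-order expansion of $r$ shows that expected profit per supplier equals
$$r\Big(d,\frac1n\sum_if(x_i)\Big)-\frac1n\sum_i x_i\cdot f(x_i)-\mathcal S+O(k/n).$$
Expand the first two terms around $x_i=x^*$. Their linear part vanishes because $\nabla u(x^*)=0$. They therefore equal $u(x^*)+O(n^{-1}\sum_i|x_i-x^*|^2)$, which proves the second claim. ∎

### A.2 Proof of Theorem 1

The range of payments was established above. Since $Y_i$ is independent of $O_i$ under any strategies, equilibria are exactly the forecast profiles satisfying $x_i=y_i$ for all $i$.

The map $(x_i)\mapsto(y_i)$ is continuous and takes $\mathcal X_{\eta/4}^n$ into itself. Brouwer's theorem gives an equilibrium. In every equilibrium, $\mathcal E=\mathcal S=0$. Theorem 3 bounds the loss, and (7) and (9) give the remaining claims, using $k/n\le1/k$. ∎

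### A.3 Proof of Corollary 1

Consider successive visits to one state. Let $x$ be the current forecast and $x^+$ its update. By (7) and (8),
$$|\mathbb E[x^+\mid x]-x^*|\le(1-\gamma/2)|x-x^*|+C\gamma\zeta^2.$$
The conditional variance is at most $C\gamma^2/k$. Convexity of the square gives
$$\mathbb E[|x^+-x^*|^2\mid x]\le(1-\gamma/2)|x-x^*|^2+C\gamma(k/n+\gamma/k).$$
Over $H_a$ visits, the expected squared errors therefore sum to at most
$$C\big(1/\gamma+H_a(k/n+\gamma/k)\big).$$
On each visit, $\mathcal E^2\le C(|x-x^*|^2+k/n)$ and
$$\mathcal S=\gamma^{-1}f(x^*)\cdot\mathbb E[x^+-x\mid x]+O(|x-x^*|^2+k/n).$$
The first term telescopes in expectation to $O(1/\gamma)$. Apply Theorem 3 and sum over states. ∎

### A.4 Proof of Theorem 2

Take demand to be the same constant in all states. For costs uniform on $[\alpha,\alpha']\supset\mathcal X$, we have
$$x^*=(8+\alpha)/2,\qquad u(x^*)-u(t)=\frac{(t-x^*)^2}{\alpha'-\alpha}\quad\text{for }t\in[\alpha,\alpha'].$$
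All states used below satisfy Assumptions 1 and 2 for large $n$. Because revenue is linear,
$$\mathrm{Loss}=\sum_i\mathbb E[u(x^*)-u(t_i)].$$

**Part 1.** For $\alpha\in[1,2]$ and $\alpha'=8$, optimal turnout is $1/2$. For every real $t$,
$$u(x^*)-u(t)\ge6\,(f(t)-1/2)^2. \tag{10}$$
Let $\mathbb P_\alpha$ be the equilibrium law of the seed and the choices. Let $\mathbb Q$ have the same seed and independent fair choices. Since $\mathrm{KL}(\mathrm{Bern}(p)\,\|\,\mathrm{Bern}(1/2))\le4(p-1/2)^2$,
$$\mathrm{KL}(\mathbb P_\alpha\|\mathbb Q)\le\tfrac23\,\mathrm{Loss}_\alpha. \tag{11}$$

Let $\ell$ be the larger loss for $\alpha=1,2$. We may suppose $\ell\le1$. By (10), expected turnout is $1/2+O(n^{-1/2})$. Subtracting profit from revenue, the expected wage bill per supplier is $2+\alpha/4+O(n^{-1/2})$. This bill is the same function of the seed and choices in both states, and is bounded by $M$. Pinsker's inequality gives
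$$1/4-O(n^{-1/2})\le2M\,\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le4M\sqrt{\ell/3}.$$
Thus $\ell\ge c/M^2$.

**Part 2.** In the same two states, the sum of the gaps $u(x^*)-u(t)$ is bounded below by a positive constant, uniformly in $t$. Each $t_i$ has the same law in both states. Summing over $i$ proves the claim.

**Part 3.** Let $w(\mu)=\mathbb E\,P(D,1+\mathrm{Bin}(n-1,\mu))$. Every solution of $f(w(\mu))=\mu$ gives a symmetric equilibrium.

For costs uniform on $[2,8]$, a solution outside $(0.49,0.51)$ has loss at least $cn$. If no such solution exists, continuity forces $w(0.49)>4.94$ and $w(0.51)<5.06$. For costs uniform on $[1.5,8.5]$, the wages inducing these two turnouts are $4.93$ and $5.07$. That state therefore has an equilibrium with turnout in $[0.49,0.51]$. Its optimal turnout is $13/28<0.47$, so its loss is at least $cn$.

**Part 4.** Put $\delta=n^{-1/4}$. Compare state 0, with costs uniform on $[2,8]$, and state 1, with costs uniform on $[2-\delta,8+\delta]$. Their optima are $5$ and $5-\delta/2$. On $\mathcal X$, their supply curves are bounded away from zero and one, and differ by at most $\delta|t-5|$.

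Writing $V=\sum_i(t_i-5)^2$, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le C\delta^2\mathbb E_0V=6C\delta^2\,\mathrm{Loss}_0.$$
Suppose $\mathrm{Loss}_0\le c_0\sqrt n$ for a sufficiently small $c_0$. Markov's and Pinsker's inequalities then give $\mathbb P_1(V\le n\delta^2/16)\ge1/2$. On this event, the triangle inequality yields
$$\sum_i(t_i-5+\delta/2)^2\ge n\delta^2/16.$$
Hence $\mathrm{Loss}_1\ge c\sqrt n$.

**Part 5.** Let $f_0$ be uniform on $[2,8]$ and put $\delta=n^{-1/5}$. Define
$$f_1(x)=f_0(x)+\delta^3\psi((x-5)/\delta),$$
where $\psi$ is smooth, is supported in $[-1,1]$, has small $C^3$ norm, and satisfies $\psi(0)=0\ne\psi'(0)$. For large $n$, this is a distribution function. We have $u_1''=-1/3+O(\delta)$ and $u_1'(5)=3\delta^2\psi'(0)$, so the optima are separated by order $\delta^2$.

The chi-squared divergence for one cost is $O(\delta^5)$. Thus the laws of $n-1$ costs have total variation bounded away from one. Le Cam's two-point inequality gives, for each $i$,
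$$\mathbb E_0(t_i-x_0^*)^2+\mathbb E_1(t_i-x_1^*)^2\ge c\delta^4.$$
Summing over suppliers gives loss at least $cn^{1/5}$ in one state. ∎

### A.5 Proof of Theorem 4

**Construction.** Set $m=\lceil2\log_2n\rceil$ and $\zeta=n^{-1/4}$. Let $\kappa$ be the reciprocal of the length of $\mathcal X$, and identify $\mathbb R^2$ with $\mathbb C$.

Designate $2m$ suppliers as *readers*. Form pools $0,\dots,m$, each of size $N=\lfloor(n-2m)/(m+1)\rfloor$, from the others. Each pool has an independent intensity (2), with $k$ a large constant and $\bar K=N\zeta^2/2$. The bias in Lemma 2 is then $O(\zeta^2)$. Offers reveal only a supplier's own pool, role and signs. Anyone given no special role is offered $Y$, defined below.

In pool 0, select testers with probability $K/(N\zeta^2)$ and probes at each grid point with probability $K/N$. Pay them according to (5), with base wage $Y$. Use (6) without its factor 2, and apply (4) to $\exp(\mathrm i\kappa g(D/n,\cdot))$. Call the output $W_1$.

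In pool $\ell\ge1$, select each member with probability $K/(N\zeta^2)$. A selected supplier receives uniform signs $\varepsilon_j\in\{\pm1\}^2$ and is offered
$$Y+\zeta\,\varepsilon_j\cdot W_\ell.$$
For these suppliers, set $\xi_j=\zeta Z_j\varepsilon_j/K$ and $s_j=\sqrt2\,\zeta/K$. Set both to zero for the others. Apply (4) to three smooth functions, each constant outside a compact set, whose values on the annulus $L^{-3}/2\le|z|\le2L^3$ are specified as follows.

- The first is bounded by one everywhere and equals $(z/|z|)^2$ on the annulus. Its output is $W_{\ell+1}$.
- The second takes values in $[\delta,\bar p-\delta]$, where $\delta=\eta/(2L^2)$. On the annulus, it equals $\bar p-\delta$ when $\mathrm{Re}\,z/|z|\ge1/10$, and $\delta$ when $\mathrm{Re}\,z/|z|\le-1/10$.
- The third is defined in the same way using the imaginary part.

The last two outputs are the wages of the two readers assigned to level $\ell$. Interpret entry as a positive sign. Their decisions then name a quadrant, whose central angle we call $q_\ell$.

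Choose $Y\in\mathcal X_{\eta/4}$, by a fixed rule, so that $2^{\ell-1}\kappa Y$ is within one radian of $q_\ell$, modulo $2\pi$, for every $\ell\le m$. If there is no such point, use the center of $\mathcal X$.

For large $k$ and $n$, Lemma 2 ensures $|W_\ell|\le2$ and keeps all payments in $[0,\bar p]$. No supplier's pay formula uses their own decision. The expected number with special roles is $O(m\sqrt n)$. There are finitely many offers, so Brouwer's theorem, applied to their certainty equivalents, gives an equilibrium. Fix any equilibrium.

**The angles double.** The wage $Y$ depends only on the readers' private randomness. It is therefore independent of all offers and all $W_\ell$. Also, $W_\ell$ is independent of the offers in pool $\ell$.

Let $t=\beta^{-1}(\mathbb E\beta(Y))\in\mathcal X_{\eta/4}$. For bounded $V$, the function
$$s\longmapsto f\big(\beta^{-1}(\mathbb E\beta(Y+sV))\big)$$
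has a uniformly bounded and Lipschitz second derivative near zero. Its derivative at zero is $f'(t)\mathbb E[\beta'(Y)V]/\beta'(t)$. Averaging over signs verifies the mean bounds in (3) for every pool, with $b$ independent of $k$. In pool $\ell\ge1$, it gives
$$z_\ell:=\sum_jm_j=\lambda\,\mathbb EW_\ell+O(\zeta^2),\qquad \lambda=\frac{f'(t)\,\mathbb E\beta'(Y)}{\beta'(t)}\in[L^{-3},L^3].$$

Let $\bar\theta$ be the summed mean in pool 0 and put $y=g(d,\bar\theta)$. Lemma 2 gives $\mathbb EW_1=e^{\mathrm i\kappa y}+O(\zeta^2)$. Inductively, $z_\ell$ lies in the annulus and
$$\mathbb EW_{\ell+1}=(z_\ell/|z_\ell|)^2+O(\zeta^2).$$
The constants do not depend on $\ell$. We can thus choose arguments $\alpha_\ell$ of $z_\ell$ with
$$\alpha_1=\kappa y+O(\zeta^2),\qquad \alpha_{\ell+1}=2\alpha_\ell+\rho_\ell,\qquad |\rho_\ell|\le C\zeta^2.$$
Define the deterministic number
$$\tilde x=\kappa^{-1}\Big(\alpha_1+\sum_{\ell=1}^{m-1}2^{-\ell}\rho_\ell\Big).$$
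Then $\tilde x=y+O(\zeta^2)$, so $\tilde x\in\mathcal X_{\eta/4}$. Moreover, $|2^{\ell-1}\kappa\tilde x-\alpha_\ell|\le C\zeta^2$ for every $\ell\le m$.

**The wage is almost deterministic.** If a payment's mean is within $2\delta$ of an endpoint of $[0,\bar p]$, its certainty equivalent is within $2L^2\delta=\eta$ of that endpoint. Hence the readers reveal the signs of $\cos\alpha_\ell$ and $\sin\alpha_\ell$ with certainty whenever the respective absolute values are at least $1/10$.

It follows that $q_\ell$ is within $\pi/4+\arcsin(1/10)<0.9$ of $\alpha_\ell$, modulo $2\pi$. Thus $\tilde x$ satisfies all the constraints defining $Y$.

Each number $a_\ell=2^{\ell-1}\kappa(Y-\tilde x)$ is consequently within 2 of a multiple of $2\pi$. We have $|a_1|\le1$. If $|a_\ell|\le2$, then $|a_{\ell+1}|\le4<2\pi-2$, which forces $|a_{\ell+1}|\le2$. By induction,
$$|Y-\tilde x|\le C2^{-m}\le C/n^2\quad\text{almost surely}.$$

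The expansion in Appendix A.1 now gives $\bar\theta=\theta_f(\tilde x)+O(\zeta^2)$. By (1),
$$|\tilde x-x^*|\le\tfrac12|\tilde x-x^*|+C\zeta^2.$$
This proves $|Y-x^*|\le C/\sqrt n$.

**Profit.** Compare each supplier's expected entry and payment with $f(\tilde x)$ and $\tilde xf(\tilde x)$. The differences are $O(n^{-2})$ for ordinary suppliers, $O(\zeta^2)$ for perturbed suppliers after averaging over signs, and $O(1)$ for probes and readers. Their expected sum is $O(m)$.

Conditioning on the intensities, whose sum is at most $n$ and has mean $O(m)$, gives $\mathrm{Var}(T/n)=O(m/n)$. Expected profit is therefore $nu(\tilde x)+O(m)=nu(x^*)+O(\log n)$.

**The lower bound.** Use constant demand and costs uniform on $[\alpha,8]$, with $\alpha\in[1,2]$. Since $\beta''=-1/10$ and $\beta'\le1$,
$$\mathbb E[P_i\mid O_i]-t_i\ge\mathrm{Var}(P_i\mid O_i)/20.$$
Supplier $i$'s conditional contribution to the loss is
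$$u(x^*)-u(t_i)+f(t_i)\big(\mathbb E[P_i\mid O_i]-t_i\big). \tag{12}$$
The last term is nonnegative, so (11) still holds.

If $|t_i-x^*|>1$, then (12) is bounded below by a positive constant. Otherwise $f(t_i)\ge1/3$, and (12) controls $(t_i-x^*)^2$, the risk premium and the conditional variance. Since payments are bounded, in either case (12) is at least $c\,\mathbb E[(P_i-x^*)^2\mid O_i]$. Hence
$$\mathbb E\Big(\frac1n\sum_iP_i-x^*\Big)^2\le C\,\mathrm{Loss}/n.$$

Choose $\alpha$ uniformly from $\lfloor n^{1/4}\rfloor$ equally spaced values in $[1,2]$. Suppose every corresponding loss is at most $\log n$, since otherwise there is nothing to prove. The statistic $n^{-1}\sum_iP_i$ is a function of the seed and choices. By the last display, it identifies $\alpha$ with error probability $O(\log n/\sqrt n)$.

Fano's inequality shows that the mutual information between $\alpha$ and these data is at least $(1/4-o(1))\log n$. By (11), it is at most $\frac23\max_\alpha\mathrm{Loss}_\alpha$. ∎

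## Appendix B: Proofs of Technical Results

### B.1 Proof of Lemma 1

By Arzelà–Ascoli, the admissible pairs $(d,f)$ form a compact subset of $\mathbb R^J\times C^2(\mathcal X)$. Tensor-product Bernstein operators are uniformly bounded on $C^2(\mathcal X)$ and converge strongly to the identity. They therefore converge uniformly on this compact set.

Let $\mathcal G$ be a Bernstein grid, and let $\tilde f_\phi$ be the polynomial associated with grid values $\phi$. Put
$$\tilde u(y)=r(d,\tilde f_\phi(y))-y\cdot\tilde f_\phi(y).$$
For any $\delta>0$, we can choose the grid so that, whenever $\phi=f|_{\mathcal G}$, the error $e=u-\tilde u$ satisfies $\|\nabla^2e\|\le\delta$ on $\mathcal X$.

For $\theta=(\mu,\Delta,w,\phi)$ with $\Delta$ invertible, define
$$\hat x=\Delta^{-1}w,\qquad \Gamma=\Delta^\top\big(\nabla_\mu r(d,\mu)-\hat x\big)-\mu,$$
and consider
$$F(y)=\tilde u(y)+\big(\Gamma-\nabla\tilde u(\hat x)\big)\cdot y.$$
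At $\theta=\theta_f(x)$, we have $\hat x=x$ and $\Gamma=\nabla u(x)$. Thus $F(y)=u(y)-e(y)+\nabla e(x)\cdot y$. Every maximizer $y$ of $F$ over $\mathcal X$ satisfies
$$\begin{aligned}\sigma|y-x^*|^2&\le e(x^*)-e(y)+\nabla e(x)\cdot(y-x^*)\\&\le\tfrac\delta2|y-x^*|^2+\delta|x-x^*|\,|y-x^*|.\end{aligned}$$
For $\delta\le\sigma/4$, this implies
$$|y-x^*|\le(2\delta/\sigma)|x-x^*|\le\tfrac12|x-x^*|. \tag{13}$$

Assumption 2 gives $\nabla^2u(x^*)\preceq-2\sigma I$. The Hessians are uniformly Lipschitz, so $\nabla^2u\preceq-\sigma I$ on a ball around $x^*$ of some uniform radius $\rho\le\eta/4$. Decrease $\delta$ until (13) places every maximizer strictly inside this ball. There, $\nabla^2F\preceq-3\sigma I/4$. The maximizer is consequently unique, nondegenerate and interior to $\mathcal X_{\eta/2}$.

The set of parameters $(d,\theta)$ for which $\Delta$ is invertible and the maximizer has these properties is open. By the implicit function theorem, the maximizer is a smooth function $G$ on that set. We have shown that the set contains the compact collection of all admissible $(d,\theta_f(x))$.

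Choose a smooth cutoff $0\le\chi\le1$, equal to one on this collection and compactly supported in the open set. If $x_0$ is the center of $\mathcal X$, then $g=\chi G+(1-\chi)x_0$ has the required properties. ∎

### B.2 Proof of Lemma 2

Write
$$w(\omega)=\max\{1,|\omega|^4/k^2\},\qquad \Phi(\omega)=e^{v|\omega|^2}\prod_j(1+\mathrm i\omega\cdot\xi_j-s_j^2|\omega|^2).$$

**Range.** Fix $|\omega|^2\le K$, and put $t_j=\omega\cdot\xi_j$ and $\tau_j=s_j|\omega|$. Then $|t_j|\le\tau_j\le1/4$. Define
$$A_j=1+\mathrm it_j-\tau_j^2,\qquad B_j=\exp(\mathrm it_j+t_j^2/2-\tau_j^2).$$
Taylor's formula gives $|A_j-B_j|\le C\tau_j^3$. Also, $|A_j|^2\le1-\tau_j^2+\tau_j^4$, so both $|A_j|$ and $|B_j|$ are at most $e^{-\tau_j^2/4}$. Telescoping the products gives
$$\Big|\prod_jA_j-\prod_jB_j\Big|\le C(\max_j\tau_j)\Big(\sum_j\tau_j^2\Big)e^{-\sum_j\tau_j^2/4}\le C|\omega|/K.$$

Put $S=\sum_j\xi_j$. Conditionally on the data, let $\Xi$ be a centered Gaussian vector with covariance $\sum_j(2s_j^2I-\xi_j\xi_j^\top)$, which is positive semidefinite. Then $\prod_jB_j=\mathbb E_\Xi e^{\mathrm i\omega\cdot(S+\Xi)}$. Since $v\le b/K$,
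$$\big|\Phi(\omega)-\mathbb E_\Xi e^{\mathrm i\omega\cdot(S+\Xi)}\big|\le C(1+|\omega|^2)/K\quad\text{for }|\omega|^2\le K.$$
For every $\omega$, we also have
$$\big|\mathbf 1\{|\omega|^2\le K\}\,w(\omega)-1\big|\le|\omega|^4/k^2.$$
Integrating against $|\hat h|$ proves the deterministic bound
$$|Y-\mathbb E_\Xi h(S+\Xi)|\le C/k. \tag{14}$$
The expectation lies in the convex hull of the range of $h$, which proves Part 1.

**Bias.** Conditionally on $K$, independence gives
$$\mathbb E[\Phi(\omega)\mid K]=e^{v|\omega|^2}\prod_j(1+a_j),\qquad a_j=\mathrm i\omega\cdot m_j-|\omega|^2\mathbb E[s_j^2\mid K].$$
For $|\omega|^2\le K\le N$, we have $|a_j|\le b(1+|\omega|)/N\le1/2$ and $\sum_j|a_j|^2\le4b^2$. Expanding the logarithms yields
$$\mathbb E[\Phi(\omega)\mid K]=e^{\mathrm i\omega\cdot\theta}+O\big((1+|\omega|^2)/N\big).$$
The distribution (2) satisfies
$$w(\omega)\,\mathbb P(K\ge|\omega|^2)=\mathbf 1\{|\omega|^2\le\bar K\}.$$
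Taking expectations in (4) therefore recovers the Fourier integral for $h(\theta)$, apart from an error $O(1/N)$ and the omitted frequencies. Those frequencies contribute at most $\bar K^{-2}\int|\hat h(\omega)||\omega|^4d\omega$. This proves Part 2.

**Variance.** By (14) and the Lipschitz continuity of $h$,
$$\mathbb E|Y-h(\theta)|^2\le C/k^2+C\,\mathbb E|S+\Xi-\theta|^2\le C/k^2+C\,\mathbb E\sum_js_j^2\le C/k.$$

Finally, replace one pair by zero. The proof of (14) is unchanged. The conditional mean of $\Phi$ changes by a factor $1+O((1+|\omega|)/N)$, and the mean of $S$ changes by at most $b/N$. All three conclusions follow as before. ∎
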